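\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\pf}{\noindent{\bf Proof. }}

\begin{document}
\title{The sample size needed for the existence of the maximum likelihood estimate in Ising models on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the existence of the maximum likelihood estimate (mle) in the pairwise binary loglinear model, or Ising model, on a graph $G$ with $p$ vertices. The mle fails to exist when the sample lies on a proper face of the marginal cone. No description of these faces is available for a general graph, and the number of observations needed to avoid them has been known only in special cases.

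We determine this number for every graph, up to absolute constants. For uniformly distributed data it is of order $\kappa+\log p$, where $\kappa$ is the degeneracy of $G$. No regularity, expansion or density assumption is made, and no logarithmic factor is lost. The same order suffices for any distribution whose conditional probabilities are bounded away from zero.

The conditional composite likelihood has a threshold of the same order. Thus, as far as existence is concerned, on no graph does the full likelihood save more than a constant factor over the product of the local ones. The main step is the construction of a face: when $\kappa\ge C\log p$, a sample of size $c\kappa$ is, up to sign, exactly the set of ground states of an Ising energy on a subgraph of $G$.
\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be an undirected graph with $p\ge2$ vertices. Suppose that $N$ individuals are classified according to binary variables $X_v$, $v\in V$, so that the cells of the contingency table are the points of $\{\pm1\}^V$. The hierarchical loglinear model generated by the vertices and edges of $G$ is the Ising model
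\begin{equation}\label{model}
P_\theta(x)=\exp\Big\{\sum_{v\in V}\theta_vx_v+\sum_{uv\in E}\theta_{uv}x_ux_v-k(\theta)\Big\}.
\end{equation}
When $p$ is large almost all cells are empty, and the maximum likelihood estimate (mle) of $\theta$ may not exist. We ask how large $N$ has to be for it to exist.

For a given table the answer is geometric. The mle exists unless the sufficient statistic lies on a proper face of the marginal cone (Haberman, 1974; Eriksson et al., 2006; Fienberg and Rinaldo, 2012). These faces are out of reach in high dimension. Massam and Wang (2015) therefore proposed to look for them in the models of small induced subgraphs, a method developed further by Wang, Rauh and Massam (2019). Massam and Wang also studied estimates built from local conditional likelihoods. They pointed out that these are affected by nonexistence too, and they compared sufficient sample sizes for local and global estimation. Their work leaves two questions open. Which feature of the graph decides how much data the global mle needs? And can it need much less than the composite likelihood?

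For Gaussian graphical models, the first question is the problem of the maximum likelihood threshold (Buhl, 1993; Uhler, 2012; Gross and Sullivant, 2018). Let $\kappa=\kappa(G)$ be the \emph{degeneracy} of $G$, that is, the largest minimum degree of a subgraph. The Gaussian threshold is at most $\kappa+1$ (Ben-David, 2015; Gross and Sullivant, 2018). It can be much smaller: for the complete bipartite graph $K_{m,m}$ it is of order $\sqrt m$ (Blekherman and Sinn, 2019).

For discrete models we know of answers only in special cases. Bogdan, Bosy and Skalski (2022) show that the threshold is $\log_2p$ when there are no edges. For the complete graph, order $p$ follows from the projection rule (Kanter and Sompolinsky, 1987) and from Cover (1965); see also Tropp (2018) on faces spanned by random cuts. For other graphs, the closest results concern associative memories. Koml\'os and Paturi (1993) and L\"owe and Vermet (2015) treat nearly regular graphs of degree $d$ with a spectral gap, and store of the order of $d/\log p$ random patterns as attracting \emph{local} minima of an Ising energy. Nonexistence of the mle asks for more: all observations must be \emph{global} minima of one energy.

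Our first contribution, Theorem \ref{main}, is that for every graph the threshold under uniform sampling is of order
$$\kappa(G)+\log p .$$
Since the degeneracy is found by repeatedly deleting a vertex of smallest degree, this order can be computed in linear time. The conditional composite likelihood has a threshold of the same order, which answers the second question.

The upper bound is a short argument. Our second contribution, Theorem \ref{face}, is the face that gives the lower bound. Two difficulties have to be overcome. In a general graph, a cell may imitate different observations in different regions, and we must control all such patchworks without a spectral gap. Also, when $N$ is proportional to $\kappa$, the natural choice of interactions has only a constant signal-to-noise ratio at each vertex, so the observations need not even be local minima. We repair all these errors at once by a fixed point construction.

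Section 2 fixes notation and collects our tools. The main results are stated in Section 3. In Section 4 we study the cells that are locally close to the sample, and in Section 5 we construct the face. The longer proofs are deferred to the Appendix.

\section{Preliminaries}
\subsection{Faces and the existence of the estimates}
We denote the observations by $\xi^1,\dots,\xi^N\in\{\pm1\}^V$. They are independent and identically distributed. The data at vertex $v$ form the vector $\xi_v=(\xi_v^1,\dots,\xi^N_v)^t$. The elements of $\Lambda=\{\pm1,\dots,\pm N\}$ are called \emph{labels}, and we put $\xi^{-n}=-\xi^n$.

We use the face criterion in the following form (Bogdan, Bosy and Skalski, 2022, Theorem 2.2). The mle fails to exist if and only if some nonzero function
\begin{equation}\label{q}
q(x)=\theta_0-\sum_{v\in V}\theta_vx_v-\sum_{uv\in E}\theta_{uv}x_ux_v
\end{equation}
is nonnegative on $\{\pm1\}^V$ and vanishes at every observation.

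With $\N_v$ the set of neighbours of $v$, the conditional composite likelihood, or pseudo-likelihood, is
$$L^{PS}(\theta)=\prod_{v\in V}\prod_{n=1}^NP_\theta(X_v=\xi^n_v\mid X_{\N_v}=\xi^n_{\N_v}).$$
We say that the composite mle exists if $L^{PS}$ attains its supremum.

\subsection{Conventions and probabilistic tools}
The construction of the face depends on a large integer $K$, which is fixed only at the very end. In this subsection, in Sections 4 and 5 and in the Appendix,
\begin{equation}\label{par}
N\ge K\log p,\qquad d=KN,\qquad D=Kd\le p,\qquad \gamma=K^{-1/4}.
\end{equation}
The constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, are then absolute and \emph{do not depend on $K$}. The symbol $o(1)$ denotes a quantity that tends to $0$ as $K\to\infty$, uniformly in everything else.

A quantity is \emph{negligible} if it is at most $p^{-\omega(K)}$ with $\omega(K)\to\infty$. An example is $e^{-cN}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We may thus intersect $p^C$ such events.

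We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the largest absolute entry and $\|\cdot\|$ for the operator norm. The letter $g$ denotes an array of independent standard Gaussian variables, whose shape is given by the context. Besides the Hoeffding and Bernstein inequalities for subgaussian and subexponential sums (Vershynin, 2018, Chapter 2), we use the following facts.
\begin{itemize}
\item[(T1)] If $\varphi$ is real and $\alpha$-Lipschitz, then $\operatorname{Var}\varphi(g)\le\alpha^2$ and $P(\varphi(g)>\E\varphi(g)+u)\le e^{-u^2/2\alpha^2}$.
\item[(T2)] Let $M$ be an $m\times n$ matrix of independent uniform signs. With probability at least $1-2e^{-u^2}$, every unit vector $v$ satisfies $\big||Mv|-\sqrt m\big|\le C(\sqrt n+u)$ (Vershynin, 2018, Theorem 4.6.1).
\item[(T3)] If $M$ has at most $p$ rows and columns and independent $N(0,s_{ij}^2)$ entries, then (Bandeira and van Handel, 2016)
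$$\E\|M\|\lesssim\max_i\Big(\sum_js_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_is_{ij}^2\Big)^{1/2}+\max_{i,j}|s_{ij}|\sqrt{\log p}.$$
\end{itemize}

We also need the convex order, up to negligible errors. All the random arrays and linear maps to which we apply it have dimension and second moments at most $p^C$. Write $\zeta\preceq\zeta'$ if there is a negligible $\epsilon$ such that $\E\varphi(\zeta)\le\E\varphi(\zeta')+\epsilon$ for all convex $1$-Lipschitz $\varphi$. This relation is transitive. It is preserved by linear maps, by mixing and by juxtaposing at most $p$ independent arrays. Let $\xi,\xi'$ be independent vectors of uniform signs.
\begin{itemize}
\item[(T4)] $\xi\xi^t-I\preceq4\xi'\xi^t$. This is the usual decoupling inequality (Vershynin, 2018, Section 6.1).
\item[(T5)] If the linear map $M$ is independent of $\xi$ and $\|M\|\le\alpha$ w.o.p., then $M\xi\preceq2\alpha g$. If $\psi$ is an odd $\alpha$-Lipschitz map between Euclidean spaces, then $\psi(g)\preceq2\alpha g$.
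\item[(T6)] If $\zeta\preceq\zeta'$ and $\zeta'$ lies w.o.p.\ in a closed convex set $\mathcal C\ni0$, then w.o.p.\ the distance from $\zeta$ to $\mathcal C$ is negligible.
\end{itemize}
For (T5), note that $\xi\preceq\sqrt{\pi/2}\,g$ by Jensen's inequality, and that $Mg\preceq\alpha g$ when $\|M\|\le\alpha$, by adding an independent Gaussian vector. The second assertion then follows from the Maurey--Pisier inequality $\psi(g)-\E\psi(g)\preceq\frac\pi2\psi'(g)g'$, where $g'$ is an independent copy of $g$ (Pisier, 1986, Theorem 2.2). For (T6), take $\varphi=\operatorname{dist}(\cdot,\mathcal C)$ and use the Cauchy--Schwarz and Markov inequalities.

\subsection{Two lemmas}
The first lemma removes the large coordinates of a vector by adding an element of the range of a given map. It is a fixed point version of the truncation schemes of Cand\`es and Tao (2005) and Lyubarskii and Vershynin (2010). What matters for us is that the correction is odd and Lipschitz, so that (T1) and (T5) apply to it.

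\begin{lemma}\label{fix}
Let $L$ be a linear map on $\R^m$ and let $\tau>0$. Suppose that $L-I$ is $\frac12$-Lipschitz on a nonempty set $\mathcal S=-\mathcal S$. Then there are odd $2$-Lipschitz maps $Y,R:\R^m\to\R^m$ such that, for every $Z$,
\begin{enumerate}
\item[(1.)] $|Y(Z)+R(Z)|_\infty\le\tau$, and $R_i(Z)=0$ whenever $|Y_i(Z)|\le\tau$;
\item[(2.)] $Z+LR(Z)=Y(Z)+R(Z)$ whenever $R(Z)\in\mathcal S$.
\end{enumerate}
\end{lemma}
\pf By Kirszbraun's theorem, the restriction of $L-I$ to $\mathcal S$ has a $\frac12$-Lipschitz extension $M$ to $\R^m$. Replacing $M(r)$ by $(M(r)-M(-r))/2$, we may take $M$ odd. Let $s(y)_i=\operatorname{sign}(y_i)(|y_i|-\tau)^+$. Define $Y(Z)$ as the unique fixed point of the contraction $y\mapsto Z+M(-s(y))$, and put $R=-s(Y)$. Uniqueness gives oddness. The Lipschitz bounds follow from $|Y(Z)-Y(Z')|\le|Z-Z'|+\frac12|Y(Z)-Y(Z')|$. Property (1.) is clear, and if $R\in\mathcal S$ then $Y=Z+LR-R$. $\square$

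\medskip
The second lemma is a matrix concentration bound without a logarithmic factor. Its proof, given in the Appendix, follows the moment comparisons of Haagerup and Thorbj{\o}rnsen (1999) and Buchholz (2001).

\begin{lemma}\label{trace}
Let $m$ be an integer with $N\le m\le p$. Let $M_a$ be at most $p$ symmetric matrices of order at most $p$, with $\|M_a\|\le1$ and $\|\sum_aM_a^2\|\le m$. If the $\xi_a$ are independent and uniform on $\{\pm1\}^N$, then w.o.p.
$$\Big\|\sum_aM_a\otimes(\xi_a\xi_a^t-I)\Big\|\lesssim\sqrt{mN}.$$
\end{lemma}

\section{The threshold for existence}
\subsection{A sufficient sample size}
We begin with the easy direction. It uses an elimination order, as in the Gaussian case.

\begin{proposition}\label{upper}
Suppose that the sampling distribution satisfies $P(X_v=x_v\mid X_{V\setminus v}=x_{V\setminus v})\ge\beta>0$ for all $v$ and $x$. There is a constant $C_\beta$ such that, if $N\ge C_\beta(\kappa+\log p)$, both the mle and the composite mle exist with probability at least $1-p^{-2}$.
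\end{proposition}
\pf Order the vertices so that each has at most $\kappa$ later neighbours. Fix $v$ and let $f$ be a nonzero affine function of its later neighbours. Then $P(f(X)\neq0)\ge\beta$, and so $P(X_vf(X)<0)\ge\beta^2$. The sets $\{x:x_vf(x)<0\}$ form a class of VC dimension at most $\kappa+1$. By the $\epsilon$-net theorem (Blumer et al., 1989), a sample of size $C\beta^{-2}((\kappa+1)\log(1/\beta)+\log p)$ meets all of them with probability at least $1-p^{-3}$. Assume that this happens for every $v$.

Given $\theta\neq0$, let $v$ be the first vertex involved in a nonzero parameter. Then $f(x)=\theta_v+\sum_u\theta_{uv}x_u$ is of the above form, so $\xi^n_vf(\xi^n)<0$ for some $n$. Both likelihoods therefore tend to $0$ along the ray through $\theta$. Since they are positive and log-concave, they attain their suprema. $\square$

\subsection{A face containing the sample}
The next theorem is proved in Sections 4 and 5.

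\begin{theorem}\label{face}
There are absolute constants $c,C>0$ with the following property. Every graph $G$ with $\kappa\ge C\log p$ has a bipartite subgraph $H$ of minimum degree at least $c\kappa$ such that, for a uniform sample of size $1\le N\le c\kappa$, with probability at least $1-1/p$ there is a nonnegative function
$$q(x)=\theta_0-\sum_{ab\in E(H)}w_{ab}x_ax_b$$
which vanishes exactly at the cells that agree on $V(H)$ with one of $\pm\xi^1,\dots,\pm\xi^N$.
\end{theorem}

The extended mle is supported on the zeros of $q$. On $V(H)$ it therefore gives probability zero to everything except the observed configurations and their negatives. We can now state and prove our main result.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following holds for every graph $G$ with $p\ge2$ vertices and degeneracy $\kappa$, and a uniform sample of size $N\ge1$.
\begin{enumerate}
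\item[(1.)] If $N\ge C(\kappa+\log p)$, then with probability at least $1-1/p$ both the mle and the composite mle exist in model \eqref{model}.
\item[(2.)] If $N\le c(\kappa+\log p)$, then with probability at least $1-1/p$ neither of them exists.
\end{enumerate}
\end{theorem}
\pf Part (1.) is Proposition \ref{upper} with $\beta=1/2$. For (2.), take $c$ small. If Theorem \ref{face} applies, it provides a function $q$ as in \eqref{q}. Otherwise $N\le\frac12\log_2p$. Some variable $X_v$ is then constant in the sample, except with probability $(1-2^{1-N})^p\le e^{-2\sqrt p}\le1/p$, and we take $q(x)=1-\xi_v^1x_v$. In both cases the mle does not exist.

Move the parameter in the direction $\theta$ given by $q$. Since the observations minimize $q$, no factor of $L^{PS}$ decreases. Some factor increases strictly, because changing one suitable coordinate of a suitable observation makes $q$ positive. So $L^{PS}$ has no maximum. $\square$

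\begin{remark}
The binary graphical model Markov with respect to $G$ contains \eqref{model}, and so does every hierarchical model whose interaction graph is $G$. The function $q$ shows that part (2.) holds for all these models. If $G$ has no triangle, the graphical model equals \eqref{model} and both parts hold. For $K_{m,m}$ the threshold is of order $m$, against $\sqrt m$ in the Gaussian case.
\end{remark}

\begin{remark}
It matters that $L^{PS}$ is maximized jointly. The consensus estimate of Massam and Wang (2015) maximizes the factor of each vertex separately, and the factor of $v$ cannot have a unique maximum when $N\le|\N_v|$. For a star, consensus needs at least $p$ observations, while order $\log p$ suffices for the joint maximum.
\end{remark}

\begin{remark}
The face may be invisible locally. Let $G$ be $\kappa$-regular with girth at least $6$, so that two-hop neighbourhoods induce trees. Let $C\log p\le N\le c\kappa$. By Proposition \ref{upper} and Theorem \ref{main}, with probability at least $1-2/p$ the mle exists in every two-hop submodel and does not exist in the global model.
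\end{remark}

\section{Cells that are locally close to the sample}
From now on the sample is uniform, \eqref{par} holds and $\kappa\ge128Kd$.

\subsection{The choice of a subgraph}
Consider a bipartite subgraph $H$ with sides $A$ and $B$. Neighbourhoods $\N_a,\N_b$ and degrees $d_a,d_b$ now refer to $H$. We write $e(U,S)$ for the number of edges between $U\subset A$ and $S\subset B$.

A \emph{labelling} is a map $\lambda:A\to\Lambda$. For $b\in B$, let $d_b^\ell$ be the number of neighbours of $b$ with label $\ell$, and let $\lambda_b$ be a most frequent label among them. Ties are always broken by a fixed rule. We measure disagreement by
$$\Delta_b(\lambda)=\sum_{\ell\neq\lambda_b}\min(1,d_b^\ell/D),\qquad\Delta(\lambda)=\sum_{b\in B}\Delta_b(\lambda).$$
Let $s_1\ge s_2\ge\cdots$ be the sizes of the nonempty classes of $\lambda$, and put $h(\lambda)=\sum_is_i\log(|A|/s_i)$.

\begin{lemma}\label{sub}
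The subgraph $H$ can be chosen so that $d/8\le d_a\le d$ for $a\in A$, $d_b\ge D$ for $b\in B$, and every labelling satisfies
\begin{equation}\label{exp}
\frac{h(\lambda)}{\log p}+\sum_{i\ge2}\min(s_i,D)\le64K\Delta(\lambda).
\end{equation}
\end{lemma}
The proof takes a minimal dense subgraph, in the manner of Mader (1972) and Koml\'os and Szemer\'edi (1996). We fix this $H$, which does not depend on the data.

\subsection{Local interpolation}
Let $X_a$ be the $N\times d_a$ matrix with columns $\xi_b$, $b\in\N_a$. Let $P_a$ be the orthogonal projection onto its row space.

\begin{lemma}\label{local}
W.o.p.\ the following holds for every $a\in A$.
\begin{enumerate}
\item[(1.)] $\|X_a\|\le(1+o(1))\sqrt{d_a}$. For distinct labels $\ell,\ell'$, the vectors $\xi^\ell$ and $\xi^{\ell'}$ differ on at least $d/24$ vertices of $\N_a$.
\item[(2.)] $|P_av|\le o(1)|v|$ for all $v$ with at most $2\gamma d$ nonzero entries.
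\item[(3.)] There is a $d_a\times N$ matrix $Q_a$, depending only on $X_a$, such that
$$X_aQ_a=I,\qquad\|Q_a-X_a^t/d_a\|=o(d^{-1/2}),\qquad|Q_a-X_a^t/d_a|_\infty=o(1/d).$$
\end{enumerate}
\end{lemma}

\subsection{From local to global agreement}
Let $x\in\{\pm1\}^B$. For $a\in A$, let $\lambda_a(x)$ be a label $\ell$ minimizing the number of $b\in\N_a$ with $x_b\ne\xi_b^\ell$, and let $m_a(x)$ be this minimum. This defines a labelling $\lambda(x)$, and hence labels $\lambda_b(x)$ for $b\in B$. We call the edge $ab$ \emph{discordant} for $x$ if $x_b\neq\xi_b^{\lambda_a(x)}$. Put
$$T(x)=\frac1d\sum_am_a(x),\qquad\vol(S)=\frac1d\sum_{b\in S}d_b,\qquad\rho(x,z)=\vol\{b:x_b\ne z_b\}.$$
There are $dT(x)$ discordant edges. We have $\vol(S)\ge K|S|$ and $|T(x)-T(z)|\le\rho(x,z)$. On the event of Lemma \ref{local},
\begin{equation}\label{two}
\#\{a:\lambda_a(x)\ne\lambda_a(z)\}\lesssim T(z)+\rho(x,z),\qquad\rho(x,\xi^\ell)\le T(x)+\#\{a:\lambda_a(x)\ne\ell\}.
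\end{equation}
Indeed, $\lambda_a(x)=\lambda_a(z)$ as soon as $x$ differs from $\xi^{\lambda_a(z)}$ on fewer than $d/48$ vertices of $\N_a$. And if $x_b\ne\xi_b^\ell$, each edge $ab$ is discordant or has $\lambda_a(x)\neq\ell$.

The next lemma says that a patchwork of observations has to pay for its seams.

\begin{lemma}\label{agree}
W.o.p., $K\Delta(\lambda(x))\lesssim T(x)+d$ for all $x\in\{\pm1\}^B$.
\end{lemma}

We now fix data $(\xi_b)_{b\in B}$ for which Lemmas \ref{local} and \ref{agree} hold. The sets in the next two lemmas depend only on these data. In both lemmas $t$ is an integer in $[d,p]$.

\begin{lemma}\label{cover}
There is a set $\mathcal Z_t\subset\{T\le t\}$ with $\log|\mathcal Z_t|\lesssim t/K$ such that every $x$ with $T(x)\le t$ satisfies $\rho(x,z)\lesssim t$ for some $z\in\mathcal Z_t$.
\end{lemma}

Lemmas \ref{sub} to \ref{cover} are proved in the Appendix. We next refine the approximation so that the remaining errors are thinly spread. The sampling device comes from the container method of Sapozhenko (1987). Let
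$$B_z=\{b:\Delta_b(\lambda(z))<\gamma\}.$$
A vertex $b\in B_z$ has exactly $D\Delta_b(\lambda(z))<\gamma D$ neighbours whose label differs from $\lambda_b(z)$.

\begin{lemma}\label{dec}
There is a set $\mathcal Y_t\subset\{T\le Ct\}$ with $\log|\mathcal Y_t|\lesssim\gamma^2t$ and the following property. If $T(x)\le t$, there are $z\in\mathcal Z_t$ and $y\in\mathcal Y_t$ such that $S=\{b:x_b\neq y_b\}$ satisfies
\begin{gather}
S\subset B_z,\qquad y_b=\xi_b^{\lambda_b(z)}\ \text{ for } b\in S,\qquad\vol(S)+\rho(y,z)\lesssim t,\label{d1}\\
e(U,S)\lesssim\gamma d\,(|U|+t)\quad\text{for all }U\subset A.\label{d2}
\end{gather}
\end{lemma}
\pf Take $z$ from Lemma \ref{cover} and let $S_0=\{b\in B_z:x_b\ne\xi_b^{\lambda_b(z)}\}$. If $b\in S_0$, then either $x_b\ne z_b$ or at least half of the edges at $b$ are discordant for $z$. Hence $\vol(S_0)\lesssim t$.

Let $U_0$ be the set of $a$ with more than $\gamma d$ neighbours in $S_0$, so that $|U_0|\lesssim t/\gamma$. Keep each vertex of $U_0$ independently with probability $1/(\gamma D)$, and call the resulting set $U_1$. Let $S$ be the set of $b\in S_0$ with no neighbour in $U_1$. Since $j(1-1/(\gamma D))^j\le\gamma D$ for all $j$, we have $\E\,e(U_0,S)\le\gamma D|S_0|\lesssim\gamma dt$. So some choice of $U_1$ gives
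$$|U_1|\lesssim t/(\gamma^2D),\qquad e(U_0,S)\lesssim\gamma dt.$$
Let $y$ be $x$ with its signs changed on $S$. Then \eqref{d1} and \eqref{d2} hold, and $T(y)\lesssim t$.

Let $\mathcal Y_t$ consist of all the $y$ so obtained. Such a $y$ is determined by $z$, by $U_1$, and by its values on $B\setminus B_z$ and on the neighbours of $U_1$. By Lemma \ref{agree}, $|B\setminus B_z|\lesssim t/(\gamma K)$. Therefore
$$\log|\mathcal Y_t|\lesssim\frac tK+\frac t{\gamma K}+\frac{(d+\log p)\,t}{\gamma^2D}\lesssim\gamma^2t.\qquad\square$$

\section{Construction of the face}
\subsection{The interactions}
Let $W=(w_{ab})$ be an $A\times B$ matrix supported on the edges of $H$. Put
$$w_a\cdot x=\sum_bw_{ab}x_b,\qquad\Phi(x)=\sum_{a\in A}\big(1-|w_a\cdot x|\big).$$
Thus $\Phi$ is the minimum of $|A|-\sum w_{ab}x_ax_b$ over the variables in $A$.

\begin{proposition}\label{weights}
W.o.p.\ with respect to the data on $A$, there is a matrix $W$ with the following properties, in which $t$ ranges over the integers in $[d,p]$.
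\begin{enumerate}
\item[(W0)] $w_a\cdot\xi^\ell=\xi_a^\ell$ for all $a\in A$ and $\ell\in\Lambda$.
\item[(W1)] $\xi_b^\ell\sum_aw_{ab}\xi_a^\ell\ge d_b/(2d)$ for all $b\in B$ and $\ell\in\Lambda$.
\item[(W2)] For all $U\subset A$ and all $u\in\{0,\pm1\}^B$, with $S$ the support of $u$,
$$\sum_{a\in U}|w_a\cdot u|\lesssim|U|^{1/2}\Big(\frac{e(U,S)\log K}d+\frac{\vol(S)}K\Big)^{1/2}.$$
\item[(W3)] For all $z\in\mathcal Z_t$ and $S\subset B_z$,
$$\sum_{b\in S}\Big|\sum_aw_{ab}\big(\xi_a^{\lambda_a(z)}-\xi_a^{\lambda_b(z)}\big)\Big|\lesssim\sqrt\gamma\,\big(t+\vol(S)\big).$$
\item[(W4)] For all $y\in\mathcal Y_t$, we have $\Phi(y)\ge cT(y)-o(t)$ and $\sum_a\big(w_a\cdot y-\xi_a^{\lambda_a(y)}\big)^2\lesssim t$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix, and goes as follows. The rows $Q_a\xi_a$ have all these properties except (W1). We split $A$ into two halves, and cancel the noise that each half contributes to (W1) by modifying the rows of the other half. The noises that can be cancelled without harming the other properties form a convex set. By (T6) it is therefore enough to cancel Gaussian noise, and Lemma \ref{fix} does this.

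\subsection{Proof of Theorem \ref{face}}
By (W0), $\Phi(\xi^\ell)=0$ for every label. We show that, for $K$ large, $\Phi(x)>0$ for every other $x\in\{\pm1\}^B$.

If $T(x)>d$, put $t=\lceil T(x)\rceil$ and take $z,y,S$ from Lemma \ref{dec}.

If $T(x)\le d$, then \eqref{exp} and Lemma \ref{agree} give $\sum_{i\ge2}\min(s_i,D)\lesssim d=o(D)$. So all but $O(d)$ vertices of $A$ have the same label $\ell$. By \eqref{two}, $x$ differs from $\xi^\ell$ on a set $S$ with $|S|\lesssim d/K$. We put $y=z=\xi^\ell$ and $t=\vol(S)>0$. Then \eqref{d1} and \eqref{d2} hold. The inequalities in (W3) and (W4) hold for this $z$ and $y$ as well, since $T(y)$ and their left sides vanish.

In both cases let
$$u=(x-y)/2,\qquad\sigma_a=\xi_a^{\lambda_a(z)},\qquad U=\{a:\sigma_a\,w_a\cdot x<0\}.$$
The difference $|w_a\cdot x|-|w_a\cdot y|$ is at most $2\sigma_aw_a\cdot u$ for $a\notin U$, and at most $2|w_a\cdot u|$ for $a\in U$. Hence
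\begin{equation}\label{split}
\Phi(x)\ge\Phi(y)-2\sum_a\sigma_a\,w_a\cdot u-4\sum_{a\in U}|w_a\cdot u|.
\end{equation}
Since $u_b=-\xi_b^{\lambda_b(z)}$ on $S$, properties (W1) and (W3) give
$$-2\sum_a\sigma_a\,w_a\cdot u=2\sum_{b\in S}\xi_b^{\lambda_b(z)}\sum_aw_{ab}\xi_a^{\lambda_a(z)}\ge\vol(S)-o(t).$$
By (W2) and \eqref{d2}, the last sum in \eqref{split} is $o(|U|+t)$. By \eqref{two} and (W4), all but $O(t)$ vertices satisfy $\sigma_aw_a\cdot y\ge1/2$. If such a vertex lies in $U$, then $|w_a\cdot u|\ge1/4$. Thus $|U|\le O(t)+o(|U|+t)$, which gives $|U|\lesssim t$. The last sum in \eqref{split} is therefore $o(t)$, and
$$\Phi(x)\ge cT(y)+\vol(S)-o(t).$$
This is positive, because $T(y)+\vol(S)\ge t/2$ in both cases.

It follows that $q(x)=|A|-\sum w_{ab}x_ax_b$ is nonnegative. It vanishes exactly when, for some $\ell$, $x$ equals $\xi^\ell$ on $B$ and $x_a=w_a\cdot\xi^\ell=\xi_a^\ell$ on $A$.

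We now fix $K$ so large that all the above holds with probability at least $1-1/p$. If $\kappa\ge256K^3\log p$, our standing assumptions are met by $N=\lfloor\kappa/(128K^2)\rfloor$. This proves the theorem for that sample size.

Finally, $q$ defines a face of the convex hull of the vectors $(x_ax_b)_{ab\in E(H)}$. The $N$ vertices of this face are linearly independent, since $X_a$ has rank $N$. The face is therefore a simplex, and every subset of its vertices spans a face. This gives the theorem for all smaller sample sizes. $\square$

\section{Conclusion}
We have shown that the degeneracy and the number of variables determine, up to a constant factor, how many uniform observations the Ising model on a graph needs for its mle to exist. With Proposition \ref{upper}, this also gives the order of the sample size that guarantees existence over all distributions with conditional probabilities at least $\beta$. The faces responsible for nonexistence can escape every two-hop submodel. Even so, the product of the local conditional likelihoods needs no more data than the full likelihood, up to a constant.

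Our lower bound is proved for uniform sampling only, and we have not tried to optimize the constants. For models with interactions of higher order it remains valid but need not be sharp. It is natural to ask whether their threshold is governed in the same way by the largest number of parameters per variable in a submodel.

\section{Appendix}
\subsection{Proof of Lemma \ref{trace}}
By (T4), (T5) and (T6), it suffices to bound $M=\sum_aM_a\otimes g_a(g_a')^t$, where the $g_a,g_a'\in\R^N$ are independent standard Gaussian vectors. By Wick's formula,
$$\E\operatorname{tr}(MM^t)^N=\sum_{\pi,\pi'}c(\pi,\pi')\operatorname{tr}\sum M_{a_1}\cdots M_{a_{2N}}.$$
Here $\pi$ and $\pi'$ run over the pairings of $\{1,\dots,2N\}$, and $c(\pi,\pi')$ is a power of $N$ depending only on them. The inner sum is over the sequences $(a_i)$ that are constant on the blocks of the partition generated by $\pi$ and $\pi'$. Each block has at least two elements.

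If there are $j$ blocks, the inner sum has norm at most $m^j$. To see this, give each block its own tensor factor with orthonormal basis $(e_a)$. The sum is then a product of $2N$ operators. The first element of a block contributes $\sum_aM_a\otimes e_a^t$ and the last contributes $\sum_aM_a\otimes e_a$; both have norm at most $\sqrt m$. Every other element contributes $\sum_aM_a\otimes e_ae_a^t$, of norm at most $1$.

When the $M_a$ are $m$ scalars equal to $1$, the inner sum equals $m^j$. In that case $M$ is $M_0=g(g')^t$, with $g,g'$ of size $N\times m$. Given $g'$, the norm of $M_0$ is at most $\|g'\|$ times that of an $N\times N$ standard Gaussian matrix. Therefore
$$\E\|M\|^{2N}\le p\,\E\operatorname{tr}(M_0M_0^t)^N\le pN\big(C\sqrt{mN}\big)^{2N},$$
and Markov's inequality concludes the proof. $\square$

\subsection{Proof of Lemma \ref{sub}}
A maximum cut of a subgraph of minimum degree $\kappa$ gives a bipartite graph of minimum degree at least $\kappa/2$. Call its sides $A_0$ and $B_0$, with $|A_0|\ge|B_0|$. Keep each vertex of $B_0$ with probability $1/(32K)$. By the Chernoff and Markov inequalities, for some outcome at most $|A_0|/(16K)$ vertices are kept and every $a\in A_0$ retains at least $d$ neighbours. Delete edges so that every $a$ has exactly $d$.

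For $U\subset A_0$, let $d_b(U)$ be the number of neighbours of $b$ in $U$, and put
$$\Psi(U)=\sum_b(d_b(U)-D)^+-\frac d8\psi(|U|),\qquad\psi(s)=s+\frac{s\log s}{\log p}+(s-D)^+ .$$
We have $\Psi(\emptyset)=0$ and $\Psi(A_0)\ge d|A_0|(1-\frac1{16}-\frac38)>0$. Let $A$ be minimal under inclusion with $\Psi(A)>0$. Let $B=\{b:d_b(A)>D\}$, and let $H$ consist of the remaining edges between $A$ and $B$. The inequality $\Psi(A)>\Psi(A\setminus a)$ gives $d_a>d/8$, and in particular $|A|>D$. Since $(d_b(A)-D)^+\le d_b(A)(1-D/|A|)$, the inequality $\Psi(A)>0$ gives $|A|-D>|A|/8$.

For a constant labelling \eqref{exp} is trivial. Otherwise its classes $A_i$ are proper subsets of $A$, so $\Psi(A)>\sum_i\Psi(A_i)$. Using $(s-D)^+=s-\min(s,D)$, we obtain
$$\frac d8\Big(\frac{h(\lambda)}{\log p}+\sum_i\min(s_i,D)-D\Big)\le\sum_{b\in B}\Big(\sum_i\min(d_b(A_i),D)-D\Big)\le D\Delta(\lambda).$$
The quantity $\sum_i\min(s_i,D)-D$ equals $\sum_{i\ge2}\min(s_i,D)$ if $s_1\ge D$. Otherwise it equals $|A|-D>|A|/8$. In both cases \eqref{exp} follows. $\square$

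\subsection{Proof of Lemma \ref{local}}
Fix $a$. By (T2), w.o.p.\ all $N$ singular values of $X_a$ are $(1+o(1))\sqrt{d_a}$. Distinct rows then have inner product $o(d_a)$, which gives (1.). There are $e^{o(d)}$ sets of at most $2\gamma d$ columns. By (T2) and a union bound, w.o.p.\ all the corresponding submatrices have norm $o(\sqrt d)$. This gives (2.).

For (3.), split the columns of $X_a$ into two halves $X'$ and $X''$. The preceding bounds hold for each half. Write $X_aX_a^t/d_a-I=\Theta'+\Theta''$, where $\Theta'=d_a^{-1}\sum(\xi_b\xi_b^t-I)$, summed over the first half. It suffices to find $F''$ with
$$X''F''=\Theta',\qquad\|F''\|\le2\gamma d^{-1/2},\qquad|F''|_\infty\le2\gamma/d,$$
and symmetrically $F'$ with $X'F'=\Theta''$. We then obtain $Q_a$ by stacking $F'$ and $F''$ and subtracting the result from $X_a^t/d_a$.

Fix $X''$. Let $X^+$ be its pseudo-inverse and $P$ the projection onto its row space. By (T4) and (T5), $\Theta'\preceq Cd^{-1/2}g$ with $g$ of size $N\times N$. By (T6) it is enough to show that $Cd^{-1/2}g$ lies w.o.p.\ in the convex set
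$$\{X''F:\ \|F\|\le\gamma d^{-1/2},\ |F|_\infty\le\gamma/d\},$$
since a negligible remainder can be removed with $X^+$.

Apply Lemma \ref{fix} with $L=I-P$, $\tau=\gamma/d$ and $\mathcal S$ the set of vectors with at most $\gamma d$ nonzero entries. Its hypothesis holds by (2.). Let $Z_n$ be the columns of $Cd^{-1/2}X^+g$, and let $F$ have columns $F_n=Y(Z_n)+R(Z_n)$. Then $|F|_\infty\le\gamma/d$. W.o.p., $|Y(Z_n)|\le2|Z_n|\lesssim\sqrt N/d$ for all $n$. So $R(Z_n)$ has $O(N/\gamma^2)=O(\gamma^2d)$ nonzero entries and belongs to $\mathcal S$. Hence $F_n=Z_n+(I-P)R(Z_n)$, and $X''F=Cd^{-1/2}g$.

It remains to bound $\|F\|$. The matrix $F$ has independent centred columns and is an $O(1/d)$-Lipschitz function of $g$. The off-diagonal part of $F^tF$ is the average over $J\subset\{1,\dots,N\}$ of $4F_J^tF_{J^c}$, where $F_J$ is $F$ with the columns outside $J$ set to zero. Given $F_{J^c}$, (T1) and a union bound over a net of the unit sphere of $\R^N$ give $\E\|F_J^tF_{J^c}\|\lesssim\|F_{J^c}\|\sqrt N/d$. Therefore
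$$\E\|F\|^2\lesssim\frac N{d^2}+\frac{\sqrt N}d\,\E\|F\|.$$
Thus $\E\|F\|\lesssim\sqrt N/d=\gamma^2d^{-1/2}$, and by (T1) a bound of the same order holds w.o.p. $\square$

\subsection{Proof of Lemma \ref{agree}}
The \emph{type} of a labelling is the list of pairs (label, size of its class) for the largest class and all other classes of size at least $D$, in decreasing order of size. Given a type with $j$ entries, put $\pi(\ell)=s/|A|$ if $(\ell,s)$ is listed, and $\pi(\ell)=1/(2N|A|)$ if $\ell$ is not listed.

Let $A^*$ contain each vertex of $A$ independently with probability $1/D$. To a type and a map $\mu:A^*\to\Lambda$ we give the weight
$$\varpi=(4Np)^{-j}\prod_{a\in A^*}\pi(\mu_a).$$
There are at most $(2Np)^j$ types with $j$ entries, and $\sum_\ell\pi(\ell)\le1+1/|A|$. So the weights sum to at most $e$.

Let $n_b$ be the number of distinct labels taken by $\mu$ on $A^*\cap\N_b$. Let $n_b^\pm$ be the number of these labels with $\xi_b^\ell=\pm1$, and put $\nu_b=\min(n_b^+,n_b^-)$. For fixed $\mu$, the $\nu_b$ are independent. Put $\alpha=(1+e^{-1})/2$. A pair of opposite labels contributes a factor $e^{-1}\le\alpha^2$ to $\E e^{-n_b^\pm}$, and every other label contributes $\alpha$. Also $P(\nu_b\ge1)\ge1/2$ if $n_b\ge2$. Hence $\E e^{-\nu_b}\le\min(\alpha,2\alpha^{n_b})$ when $n_b\ge2$, and in all cases $\E e^{-\nu_b}\le e^{-c(n_b-1)^+}$. By Markov's inequality, w.o.p.\ the data satisfy
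$$\E_{A^*}\sum_{\text{type},\,\mu}\varpi\exp\sum_b\big(c(n_b-1)^+-\nu_b\big)\le p^K.$$

Given $x$, keep only the term given by the type of $\lambda=\lambda(x)$ and by $\mu=\lambda|_{A^*}$. Jensen's inequality yields
\begin{equation}\label{jensen}
c\sum_b\E_{A^*}(n_b-1)^+\le\sum_b\E_{A^*}\nu_b+\E_{A^*}\log(1/\varpi)+K\log p.
\end{equation}
We estimate the three expectations.

First, $\nu_b$ is at most the number of discordant edges from $b$ to $A^*$. So $\sum_b\E_{A^*}\nu_b\le T(x)/K$.

Second, both $(j-1)D$ and the number of vertices with an unlisted label are at most $\sum_{i\ge2}\min(s_i,D)$. By \eqref{exp},
$$\E_{A^*}\log(1/\varpi)\lesssim\log p+\frac{\log p}D\,K\Delta(\lambda)=\log p+o(\Delta(\lambda)).$$

Third, rank the labels by decreasing frequency on $\N_b$. Those of odd rank cover at least $D/2$ neighbours, so one of them appears on $A^*\cap\N_b$ with probability at least $1-e^{-1/2}$. Independently of this, each label $\ell$ of even rank appears with probability at least $\frac12\min(1,d_b^\ell/D)$. These probabilities add up to at least $\Delta_b(\lambda)/4$. So $\E_{A^*}(n_b-1)^+\ge c\Delta_b(\lambda)$.

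Substituting in \eqref{jensen} gives $\Delta(\lambda)\lesssim T(x)/K+K\log p$. Since $K^2\log p\le d$, the lemma follows. $\square$

\subsection{Proof of Lemma \ref{cover}}
If $T(x)\le t$, then \eqref{exp} and Lemma \ref{agree} show that $h(\lambda(x))\lesssim t\log p$. They also show that the type of $\lambda(x)$ has $1+O(t/D)$ entries, and that $O(t)$ vertices have an unlisted label. The logarithm of the number of such types is $O(\log p+(t/D)\log p)=O(t/K)$. It is therefore enough to cover the set $\mathcal X$ of those $x$ with $T(x)\le t$ that have one given type.

Let $s_1\ge\dots\ge s_j$ be the listed sizes. Put $\bar s_i=s_i+\dots+s_j$, with $\bar s_{j+1}=0$. By \eqref{two}, the diameter $r_0$ of $\mathcal X$ is $O(\bar s_2+t)$. If $\bar s_2\le t$, a single centre suffices. We may thus assume $r_0\lesssim\bar s_2$, and we always have $r_0\le|A|$. Let $i(r)$ be the least $i\ge1$ with $\bar s_{i+1}\le r/1000$.

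\medskip\noindent\emph{Claim.} Let $z\in\mathcal X$ and $C_0t\le r\le|A|$, with $C_0$ a large absolute constant. If the points of $\mathcal X'\subset\mathcal X$ are within $r$ of $z$ and at least $r/2$ apart, then
$$\log|\mathcal X'|\lesssim1+\frac rD\log\frac{e\,i(r)|A|}r.$$

We use random sampling, in the spirit of Haussler (1995). Let $A^*$ contain each vertex of $A$ independently with probability $10/D$. If $A^*\cap\N_b$ is not empty, let $a(b)$ be a uniform element of it. Then $a(b)$ is undefined with probability at most $e^{-10}$, and $P(a(b)=a)\le1/d_b$ for each $a\in\N_b$.

For $x\in\mathcal X'$, let $A_x$ be the set of $a$ such that $\lambda_a(x)$ differs from $\lambda_a(z)$ and is among the first $i(r)$ listed labels. By \eqref{two}, $|A_x|\lesssim r$. Put $\hat x_b=\xi_b^{\lambda_{a(b)}(x)}$ if $a(b)$ is defined and lies in $A_x$, and $\hat x_b=z_b$ otherwise. If $\hat x_b\ne x_b$, one of the following occurs:
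\begin{itemize}
\item $a(b)$ is undefined and $x_b\ne z_b$;
\item the edge from $a(b)$ to $b$ is discordant for $x$ or for $z$;
\item $\lambda_{a(b)}(x)$ is not among the first $i(r)$ listed labels.
\end{itemize}
Consequently
$$\E\rho(x,\hat x)\le e^{-10}r+2t+\frac r{1000}+O(t)\le\frac r{100}.$$
By Markov's inequality, with probability at least $1/2$ we have
$$\rho(x,\hat x)<r/4,\qquad|A_x\cap A^*|\le Cr/D,\qquad|A^*|\le C|A|/D.$$
Some outcome therefore has these properties for at least half of the points of $\mathcal X'$. On these points $x\mapsto\hat x$ is injective, and $\hat x$ is determined by $A_x\cap A^*$ and the labels on it. The claim follows from the bound $\sum_{l\le m}\binom nli^l\le(eiM/m)^m$, valid for real $m>0$ and $M\ge\max(m,n)$.

\medskip
A maximal separated set is a cover. Applying the claim successively with $r=r_0,r_0/2,\dots$, we cover $\mathcal X$ by balls of radius $C_0t$ centred in $\mathcal X$. There are $O(\log p)$ steps. For $i\ge2$ we have $s_i\le\min(\bar s_2,|A|/i)$. Summing over the values of $r$ used, we get
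\begin{align*}
\sum_rr\log\frac{e|A|}r&\lesssim\bar s_2\log\frac{e|A|}{\bar s_2}\lesssim\sum_is_i\log\frac{|A|}{s_i},\\
\sum_rr\log i(r)&\le2\int_0^\infty\log i(r)\,dr\lesssim\sum_is_i\log i\le\sum_is_i\log\frac{|A|}{s_i}.
\end{align*}
Both are $O(t\log p)$. The logarithm of the number of balls is therefore $O(\log p+(t/D)\log p)=O(t/K)$. $\square$

\subsection{Proof of Proposition \ref{weights}}
Vectors and matrices indexed by $\N_a$ are extended by zeros to $B$. Let $\Gamma$ be the $A\times B$ matrix with independent $N(0,1/d)$ entries on the edges of $H$ and zeros elsewhere. We regard its rows $\Gamma_a$, like the rows $w_a$, as column vectors.

For given constants, (W2) and (W3) are convex conditions. Their right sides are at least $1$ whenever their left sides are nonzero, so a negligible perturbation only changes the constants. For $y\in\mathcal Y_t$, let $v_a$ be the restriction of $y-\xi^{\lambda_a(y)}$ to $\N_a$. Then
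$$|v_a|^2=4m_a(y)\le4d,\qquad\sum_a|v_a|^2\lesssim dt.$$
We need three preliminary results.

\begin{lemma}\label{gauss}
For any fixed sign vectors $(\xi_a)_{a\in A}$, the matrix $\Gamma$ satisfies (W2) and (W3) w.o.p.
\end{lemma}
\pf In (W3), the inner sums for $b\in B_z$ are independent centred Gaussian variables, with variances at most $4K\Delta_b(\lambda(z))\le4K\gamma$. By Lemma \ref{agree} these variances add up to $O(t)$. By (T1), the vector of inner sums has norm $O(\sqrt{K\gamma t})$ with probability at least $1-e^{-t}$. A union bound over $t$ and $\mathcal Z_t$, the Cauchy--Schwarz inequality and $K|S|\le\vol(S)$ give (W3).

For (W2), fix $A^*\subset A$ and positive integers $j,l,m\le p^3$. Let $d_b(A^*)=|\N_b\cap A^*|$. Let $M$ be the maximum of $\sum_{a\in U}|\Gamma_a\cdot u|$ over the pairs $(U,u)$ with
\begin{equation}\label{class}
U\subset A^*,\qquad|U|=j,\qquad e(U,S)=l,\qquad\sum_{b\in S}\big(1+d_b(A^*)/d\big)\le m,
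\end{equation}
and let $M=0$ if there is no such pair. By (T3), the matrix with entries $\Gamma_{ab}(1+d_b(A^*)/d)^{-1/2}$, $a\in A^*$, has expected norm $O(1)$. Hence $\E M\lesssim\sqrt{jm}$. Also, $M$ is a $\sqrt{l/d}$-Lipschitz function of the underlying standard Gaussian variables. By (T1), the inequality
\begin{equation}\label{mix}
M\le C\sqrt{jm}+\big(2(l/d)(j\log K+d)\big)^{1/2}
\end{equation}
fails with probability at most $K^{-j}e^{-d}$.

Now let $A^*$ contain each vertex independently with probability $1/K$. By Fubini's theorem and Markov's inequality, w.o.p.\ $\Gamma$ is such that, for all $j,l,m$, the probability over $A^*$ that \eqref{mix} fails is less than $K^{-j}/2$.

Take any $(U,u)$ with $l=e(U,S)\ge1$. Put $j=|U|$ and $m=\lceil4(l/d+\vol(S)/K)\rceil$. The event $U\subset A^*$ has probability $K^{-j}$. Given this event, the last sum in \eqref{class} has mean at most $|S|+l/d+\vol(S)/K\le m/2$. So \eqref{class} holds with probability at least $K^{-j}/2$, and some $A^*$ satisfies both \eqref{class} and \eqref{mix}. As $l\le j|S|\le jm$, this gives (W2). $\square$

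\begin{lemma}\label{first}
The matrix $W^0$ with rows $w_a^0=Q_a\xi_a$ satisfies (W0), and w.o.p.\ it satisfies (W2), (W3) and (W4).
\end{lemma}
\pf Property (W0) follows from $X_aQ_a=I$. Since $\|Q_a\|\lesssim d^{-1/2}$, (T4) and (T5) give
\begin{equation}\label{dom}
W^0\preceq C\Gamma,\qquad\big(w_a^0\xi_a^t-Q_a\big)_a=\big(Q_a(\xi_a\xi_a^t-I)\big)_a\preceq\big(C\Gamma_a\xi_a^t\big)_a,
\end{equation}
with $\Gamma$ independent of the data. The first relation, Lemma \ref{gauss} and (T6) give (W2).

The left side of (W3) is a seminorm of the array $(w_a\xi_a^t)_a$. The second relation, Lemma \ref{gauss} and (T6) give the required bound for the centred array $(w_a^0\xi_a^t-Q_a)_a$. The array $(Q_a)_a$ has entries $O(1/d)$, and for each $b\in S$ fewer than $\gamma D$ vertices $a$ contribute. Its seminorm is therefore $O(\gamma K|S|)=O(\gamma\vol(S))$. This proves (W3).

For (W4), we first show that
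\begin{equation}\label{mean}
\E|w_a^0\cdot y|\le1-c\delta,\qquad\text{where }\delta=m_a(y)/d_a.
\end{equation}
By symmetry we may assume $\lambda_a(y)=n>0$. We have $w_a^0\cdot y=\mu\cdot\xi_a$, with $\mu=Q_a^ty=e_n+Q_a^tv_a$. By Lemma \ref{local},
$$\mu_n=1-(2+o(1))\delta,\quad|Q_a^tv_a|^2\lesssim\delta,\quad|\mu|\le1+o(1),\quad|\mu|_\infty\le1-2\delta+o(1).$$

Suppose first that $\delta\le\delta_0$, a small absolute constant, and let $\chi=\sum_{i\ne n}\mu_i\xi_a^i$. Then $\mu_n\ge1/2$ and $\E\chi^4\lesssim\delta^2$. Averaging over $\xi_a^n$ gives
$$\E|\mu\cdot\xi_a|=\E\max(\mu_n,|\chi|)\le\mu_n+8\E\chi^4\le1-\delta.$$

Suppose next that $\delta>\delta_0$, and let $\chi=\mu\cdot\xi_a$ and $s=|\mu|$. Since $\E|\chi|\le s$, we may assume $s\ge1-\delta_0/2$. As $|\mu|_\infty\le1-\delta_0$,
$$c\le2\Big(s^4-\sum_i\mu_i^4\Big)=\E(\chi^2-s^2)^2\le\big(\E(|\chi|-s)^2\big)^{1/2}\big(\E(|\chi|+s)^6\big)^{1/2}.$$
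The last factor is bounded, and $\E(|\chi|-s)^2=2s(s-\E|\chi|)$. So $s-\E|\chi|$ is at least a positive constant. This proves \eqref{mean}.

The variables $w_a^0\cdot y-\xi_a^{\lambda_a(y)}=w_a^0\cdot v_a$ are independent, with subgaussian norms $O(\sqrt{m_a(y)/d})$. Moreover $\big|1-|w_a^0\cdot y|\big|\le|w_a^0\cdot v_a|$. By \eqref{mean} and the Hoeffding and Bernstein inequalities,
$$\Phi(y)\ge cT(y)-\sqrt\gamma\,t,\qquad\sum_a(w_a^0\cdot v_a)^2\lesssim t,$$
except with probability $O(e^{-c\gamma t})$. Since $\log|\mathcal Y_t|\lesssim\gamma^2t$ and $\gamma t\ge N$, a union bound gives (W4). $\square$

\medskip
Fix a partition $A=A_1\cup A_2$ in which every $b$ has at least $d_b/3$ neighbours in each part. A random partition has this property w.o.p. Call a matrix $W'$, supported on the edges of $H$, \emph{admissible} if $X_aw_a'=0$ for all $a$, if it satisfies (W2) and (W3) with suitably large fixed constants, and if for all $t$ and $y\in\mathcal Y_t$
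\begin{equation}\label{adm}
\Big|\sum_a\operatorname{sign}(w_a^0\cdot y)\,w'_a\cdot y\Big|\le\sqrt\gamma\,t,\qquad\sum_a(w_a'\cdot y)^2\le\gamma t.
\end{equation}

\begin{lemma}\label{second}
W.o.p.\ there is an admissible $W'$, with zero rows outside $A_2$, such that for every $b$ all entries in row $b$ of
$$\sum_{a\in A_1}(w_a^0\xi_a^t-Q_a)+\sum_{a\in A_2}w_a'\xi_a^t$$
are at most $2\gamma d_b/d$ in absolute value.
\end{lemma}
\pf Let $\Omega$ be the diagonal matrix with entries $|\N_b\cap A_2|^{-1/2}$. Let $I_a$ be the coordinate projection onto $\N_a$, and put $P_a^\perp=I_a-P_a$. Then $\sum_{a\in A_2}\Omega I_a\Omega=I$ and $\|\Omega\|^2\le3/D$.

\emph{The linear map.} For $R\in\R^{B\times N}$, let $W(R)$ have rows $w_a(R)=P_a^\perp\Omega R\xi_a$ for $a\in A_2$, and zero rows elsewhere. Then $X_aw_a(R)=0$. Put $LR=\Omega\sum_{a\in A_2}w_a(R)\xi_a^t$, so that
$$LR-R=\sum_{a\in A_2}\Omega P_a^\perp\Omega\,R\,(\xi_a\xi_a^t-I)-\sum_{a\in A_2}\Omega P_a\Omega\,R.$$
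Apply Lemma \ref{trace} with $m=\lfloor D/3\rfloor$ and $M_a=m\Omega P_a^\perp\Omega$. These matrices satisfy $0\le M_a\le I$ and $\sum M_a\le mI$. So w.o.p.\ the first sum is an operator of norm $O(\sqrt{N/D})=o(1)$. Fix data on $A_2$ for which this holds. Then $|W(R)|^2=\langle R,LR\rangle\le2|R|^2$.

Let $\mathcal S$ be the set of $R$ in which every column has at most $\gamma d$ nonzero entries in every $\N_a$. Let $r$ be a column of the difference of two elements of $\mathcal S$. By Lemma \ref{local}(2.), for any $r'$,
$$\Big|\Big\langle r',\sum_{a\in A_2}\Omega P_a\Omega r\Big\rangle\Big|\le o(1)\sum_{a\in A_2}|I_a\Omega r'|\,|I_a\Omega r|\le o(1)|r'||r|.$$
Hence $L-I$ is $\frac12$-Lipschitz on $\mathcal S$. We let $Y(\cdot)$ and $R(\cdot)$ be the maps of Lemma \ref{fix} with $\tau=\gamma^{-1}d^{-1/2}$.

\emph{Reduction to Gaussian noise.} Put $Z=\Omega\sum_{a\in A_1}(w_a^0\xi_a^t-Q_a)$. By (T3) and (T1), $\|\Gamma\Omega\|\lesssim d^{-1/2}$ w.o.p. So \eqref{dom} and (T5) give
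$$Z\preceq C\Omega\sum_{a\in A_1}\Gamma_a\xi_a^t\preceq\tilde Z:=C'd^{-1/2}g.$$
Let $\mathcal C$ be the set of $Z'\in\R^{B\times N}$ such that $|Z'+\Omega\sum_{a\in A_2}w_a'\xi_a^t|_\infty\le\tau$ for some admissible $W'$ with zero rows outside $A_2$. This set is compact and convex, it contains $0$, and it does not depend on the data on $A_1$.

It suffices to show that $\tilde Z\in\mathcal C$ w.o.p. Indeed, by (T6) the matrix $Z$ then satisfies the same condition with $2\tau$ in place of $\tau$, and $2\tau\sqrt{d_b}\le2\gamma d_b/d$.

\emph{Cancelling Gaussian noise.} The arrays $Y=Y(\tilde Z)$, $R=R(\tilde Z)$ and $W'=W(R)$ are odd $O(d^{-1/2})$-Lipschitz functions of $g$. By (T1), each entry of $Y$ has second moment $O(1/d)$. By (T1) again, w.o.p.\ the restriction of each column of $Y$ to each $\N_a$ has norm $O(1)$. Such a restriction has $O(\tau^{-2})=O(\gamma^2d)$ entries larger than $\tau$ in absolute value. Thus $R\in\mathcal S$, and $|\tilde Z+LR|_\infty\le\tau$.

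\emph{Admissibility.} By (T5), $W'\preceq C\Gamma$. So $W'$ satisfies (W2) and (W3) w.o.p., by Lemma \ref{gauss} and (T6). For $y\in\mathcal Y_t$ and $a\in A_2$,
$$w_a'\cdot y=w_a'\cdot v_a=\langle R,\Omega P_a^\perp v_a\xi_a^t\rangle .$$
This variable is centred, and by (T1) its variance is $O(|v_a|^2N/(dD))$. Hence $(\sum_a(w_a'\cdot y)^2)^{1/2}$ has mean $O(\sqrt t/K)$, and it is an $O(1)$-Lipschitz function of $g$. The first sum in \eqref{adm} is centred and $O(\sqrt t)$-Lipschitz. By (T1), \eqref{adm} fails with probability $O(e^{-c\gamma t})$. A union bound over $t$ and $\mathcal Y_t$ completes the proof. $\square$

\medskip
\noindent{\bf Proof of Proposition \ref{weights}.} Apply Lemma \ref{second}, and apply it again with $A_1$ and $A_2$ exchanged. Let $W'$ be the sum of the two corrections. It satisfies \eqref{adm} with the right sides doubled. Put $W=W^0+W'$. Properties (W0), (W2) and (W3) follow from Lemma \ref{first} by addition.

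By Lemma \ref{second} and Lemma \ref{local}(3.), for $1\le n\le N$,
$$\xi_b^n\sum_aw_{ab}\xi_a^n\ge\sum_{a\in\N_b}\xi_b^n(Q_a)_{bn}-4\gamma\frac{d_b}d\ge(1-o(1))\frac{d_b}d.$$
The left side is the same for the label $-n$, so (W1) holds.

The second inequality of (W4) follows from Lemma \ref{first} and \eqref{adm}. For the first, write $s=w_a^0\cdot y$ and $s'=w_a'\cdot y$. If $|s'|\le|s|$, then $|s+s'|-|s|=\operatorname{sign}(s)s'$. If $|s'|>|s|$, then $1\le|s|+|w_a^0\cdot v_a|\le|s'|+|w_a^0\cdot v_a|$. In both cases
$$|s+s'|-|s|\le\operatorname{sign}(s)s'+2|s'|\big(|s'|+|w_a^0\cdot v_a|\big).$$
By \eqref{adm}, Lemma \ref{first} and the Cauchy--Schwarz inequality, the right side sums over $a$ to at most $o(t)$. Replacing $W^0$ by $W$ therefore lowers $\Phi(y)$ by at most $o(t)$, and (W4) holds. $\square$

\end{document}
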